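# On Capacity-Independent Fortified Supervisors Against Covert Actuator Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fortified supervisor, in the sense of Tai, Lin and Su, reproduces the closed-loop behavior of a given supervisor and withstands every covert, command-eavesdropping actuator attacker. We ask whether a plant with $d$ buffers can be fortified once for all buffer capacities. Assuming that the damage set is upward closed, as it is for unsafe modes and overflows, we prove that if each capacity can be fortified separately, then a single finite-state supervisor fortifies all capacities and also the unbounded plant. The existence of this supervisor is decidable. The problem is $\mathbf F_{\omega^d}$-complete for each fixed $d\ge1$, hence Ackermann-complete for one buffer, and it is hyper-Ackermann-complete in general. It becomes EXPSPACE-complete if every unobservable controllable event is attackable. If damage may require an empty buffer, a single supervisor need not suffice, and its existence is undecidable.

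*Index terms:* Supervisor fortification, actuator attack, Petri nets, decidability, fast-growing complexity.

## I. Introduction

Production lines and communication networks contain buffers whose capacities vary between installations. A finite state model of such a system fixes the capacities, so a security guarantee obtained from it may be lost when a buffer is enlarged. This matters particularly for covert attacks, since every additional legitimate behavior gives the attacker more room to hide.

Tai, Lin and Su [1], continuing [2], studied how to replace a vulnerable supervisor by a *fortified* one, which has the same closed-loop behavior and is resilient against all covert actuator attackers. They proved that its existence is decidable for finite state plants. A decidability result for covert sensor attacks, also for finite state plants, is given in [3]. The procedure of [1] can be run for any one capacity, but its structures grow with that capacity. We ask two questions. If every capacity can be fortified, does one supervisor work for all of them? Can this be decided?

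There are two difficulties. Firstly, the finite structure of [1] that encodes all control equivalent supervisors has no counterpart for unbounded buffers. Other questions about observers of Petri nets, such as opacity [4] and weak detectability [5], are undecidable. Secondly, [1] differs from [2] in allowing controllable events to be unobservable. Control equivalence forces such an event to be enabled whenever *some* legitimate run with the current observation needs it. Thus, one attack can hide behind a different legitimate run at every step.

Two results from verification are closest to ours. By [6], disjoint coverability languages of Petri nets are separated by a regular language. A separating language is not yet a supervisor, because a supervisor must make the same decision on all strings with the same observation. In the history-constrained systems of [7], transitions are guarded by conditions on the history. Nonemptiness is shown there to be EXPSPACE-complete when the guards are coverability languages of deterministic vector addition systems. Partial observation makes our guards nondeterministic.

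Our contributions are as follows. The first three assume an upward closed damage set.

1. There is a computable capacity $K^*$ such that, if this capacity can be fortified, one explicit supervisor fortifies all capacities (Theorem V.1).
2. The existence of such a supervisor is $\mathbf F_{\omega^d}$-complete for $d\ge1$ buffers and $\mathbf F_{\omega^\omega}$-complete in general (Theorem VI.1). The supervisor and the first unfortifiable capacity can be correspondingly large (Theorem VI.2).
3. The lower bounds use one unobservable controllable event that is not attackable. Without such events, the problem is EXPSPACE-complete (Proposition VI.3).
4. For damage that requires an empty buffer, both the existence of a common supervisor and decidability fail (Theorem VI.3).

Several tools are borrowed. Our least control map comes from the infimal observable superlanguage [8]. We use backward reasoning for well-structured systems [9], the length bound of [10], and the idea of [6] of turning an inductive invariant into a finite automaton. The lower bound follows the scheme of [11], [12], which computes a large budget and then inverts the computation. Our encoding of ordinals as sets of vectors is that of [10, Lemma 3.1], credited there to Abriola, Schmitz and Schnoebelen.

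Section II collects preliminaries, Section III formulates the problem, and Section IV outlines the method. Section V constructs the supervisor, Section VI determines the complexity, and Section VII concludes. The longer proofs are in the appendices.

## II. Preliminaries

The alphabet is partitioned as $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}=\Sigma_o\,\dot\cup\,\Sigma_{uo}$ into controllable and uncontrollable events, and into observable and unobservable events. Let $P:\Sigma^*\to\Sigma_o^*$ be the natural projection, and let $\Gamma=\{\gamma\subseteq\Sigma\mid\Sigma_{uc}\subseteq\gamma\}$ be the set of commands. Vectors are ordered componentwise, and ${\downarrow}R$ is the downward closure of $R\subseteq\mathbb N^d$.

The fast-growing functions are
$$F_0(x)=x+1,\qquad F_{\alpha+1}(x)=F_\alpha^{x+1}(x),\qquad F_\lambda(x)=F_{\lambda(x)}(x),$$
where $(\alpha+\omega^{j+1})(x)=\alpha+\omega^j(x+1)$ and $\omega^\omega(x)=\omega^{x+1}$. Each $F_\alpha$ is increasing and satisfies $F_\alpha(x)>x$. Replacing $F_0$ by $g(x)=8x^2$ defines $F_{g,\alpha}$.

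The class $\mathbf F_\alpha$ consists of the problems solvable in time $F_\alpha(p(n))$, with $p$ from a lower level of the hierarchy [13]. The classes $\mathbf F_\omega$ and $\mathbf F_{\omega^\omega}$ are called Ackermann and hyper-Ackermann. Our reductions for these classes are primitive recursive. We use the following published results.

**Fact 1 [10, Theorem 4.5]:** For finite $X,Y\subseteq\mathbb N^d$, write $X\sqsubseteq Y$ if $X\subseteq{\downarrow}Y$, and order $r$-tuples of such sets componentwise. Let $\|b\|$ be the largest entry or cardinality in a tuple $b$, and let $d,r,W\ge1$. A sequence $b_0,b_1,\dots$ with $\|b_i\|\le2^iW$ and $b_i\not\sqsubseteq b_j$ for all $i<j$ has at most
$$\Lambda=F_{g,\omega^{d-1}r}\big(4(d+r)W\big)$$
terms. (The bound in [10] uses the corresponding Cichoń function, which is no larger.)

**Fact 2 [13, Sections 2.3.2 and 4]:** Let $\alpha\ge\omega$. A problem solvable in time elementary in $F_{g,\alpha}(p(n))$, with $p$ elementary, belongs to $\mathbf F_\alpha$. Halting of deterministic Minsky machines $M$ whose counter sum is bounded by $F_\alpha(|M|)$ is $\mathbf F_\alpha$-complete.

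**Fact 3 [15], [16]:** Coverability in vector addition systems with states is EXPSPACE-complete.

**Fact 4 [17]:** A Presburger-definable subset of $\mathbb N^j$ is a finite union of linear sets $z_0+\mathbb Nz_1+\dots+\mathbb Nz_l$ with $z_i\in\mathbb N^j$. The conversion is primitive recursive.

**Fact 5 [18]:** Boundedness is undecidable for nondeterministic counter machines with increments, decrements and resets.

## III. Component Models and Problem Formulation

### A. Component models

*1) Plant:* A plant $G$ with $d$ buffers has a finite state set $Q$, a partial transition function $\xi:Q\times\Sigma\to Q$, and vectors $pre(q,\sigma),post(q,\sigma)\in\mathbb N^d$ for each transition. A *configuration* is $c=(q,x)\in Q\times\mathbb N^d$. An event $\sigma$ is enabled at $c$ if $\xi(q,\sigma)$ is defined and $x\ge pre(q,\sigma)$. It leads to
$$c\sigma=\big(\xi(q,\sigma),\;x-pre(q,\sigma)+post(q,\sigma)\big).$$
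We write $(q,x)\le(q',x')$ if $q=q'$ and $x\le x'$.

The plant has an initial configuration $c^{init}$ and a damage set $D$. Except in Theorem VI.3, **$D$ is the upward closure of a given finite set $D_0$**. The language $L(G)$ consists of the strings executable from $c^{init}$, and those ending in $D$ are *damage strings*. The case $d=0$ gives the plants of [1], and the case $|Q|=1$ gives Petri nets.

Let $W$ be the least positive integer bounding all entries in this description. For a capacity $C\ge W$, the finite state plant $G_C$ is the restriction of $G$ to configurations with all entries at most $C$.

*2) Supervisor:* A supervisor is a finite state automaton $S=(Q_s,\Sigma,\xi_s,q_s^{init})$ in which uncontrollable events are defined everywhere and unobservable events label only self-loops. A *control map* is any function $V:\Sigma_o^*\to\Gamma$, possibly needing infinite memory. Its closed-loop language consists of the strings of $L(G)$ in which every prefix $s\sigma$ satisfies $\sigma\in V(P(s))$.

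The control map $V_S$ of $S$ sends $w$ to the set of events defined at $\xi_s(q_s^{init},w)$, or to $\Sigma_{uc}$ if that state is undefined. Its closed-loop language is $L(G\|S)=L(G)\cap L(S)$. Control maps are compared by pointwise inclusion.

*3) Actuator attacker:* We use the model of [1]. The attack constraint consists of attacker-observable events $\Sigma_{o,a}\subseteq\Sigma$ and attackable events $\Sigma_{c,a}\subseteq\Sigma_c\cap\Sigma_{o,a}$. An attacker is a finite state automaton over $\Sigma\cup\Gamma$. It has every symbol outside $\Sigma_{c,a}$ defined at every state, and it changes state only on $\Sigma_{o,a}\cup\Gamma$.

A command is issued initially and after each observable event, and the attacker reads it. Under the command $\gamma$, the plant may execute any enabled event of $\gamma\cup\Sigma_{c,a}$ that is defined at the attacker's state. The attack is *detected* when an event of $\Sigma_o-\gamma$ occurs.

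### B. Problem formulation

**Definition III.1 (Resilience [1]):** An attacker is *covert* if no run of the attacked system leads to detection. A control map is *resilient* if no covert attacker allows a run to reach $D$.

**Definition III.2 (Fortification [1]):** Given a plant and $S$, a control map or supervisor is *control equivalent* if it has the same closed-loop language as $S$. It is *fortified* if it is also resilient. A finite state plant is *fortifiable* if it has a fortified supervisor.

**Definition III.3 (Uniform fortification):** A supervisor is *uniformly fortified* if it is fortified for $G_C$ for every $C\ge W$.

**Problem 1:** Given $G$, $S$ and the attack constraint, decide whether a uniformly fortified supervisor exists.

**Example III.1:** Let $d=1$, $\Sigma_o=\{a,b\}$, $\Sigma_{uo}=\{u,e,\tau\}$, $\Sigma_c=\{e,\tau\}$ and $\Sigma_{c,a}=\Sigma_{o,a}=\{e\}$. The plant starts in state $0$ with an empty buffer, and $u$ leads to state $1$. At state $1$ there are three self-loops: $a$ adds a token, $b$ removes one, and $\tau$ requires two tokens and returns them. There is also a path $0\xrightarrow{e}2\xrightarrow{a}3\xrightarrow{\tau}4$, which ignores the buffer and ends in the damage state. The one-state supervisor $S$ disables only $e$. It is not resilient, since $ea\tau$ can be executed covertly.

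## IV. Main Idea of the Solution Methodology

In Step 1 (Section V-A), we reduce fortification to the resilience of one control map, which may need infinite memory. We approximate this map by supervisors that stop counting above a level $K$. In Step 2 (Section V-B), we pair the attacked configuration with a set of legitimate configurations, and show that bounded information about a pair determines whether it can lead to damage. In Step 3 (Section V-C), we conclude that a sufficiently large $K$ loses no resilience. For the lower bounds (Section VI), the set of legitimate configurations serves as the memory of a program executed by the attacked plant.

## V. Synthesis of Uniformly Fortified Supervisors

### A. Saturating supervisors

Let $\Sigma_f=\Sigma_{uc}\cup(\Sigma_{c,a}\cap\Sigma_{uo})$. A string is *$V$-admissible* if each of its prefixes $t\sigma$ satisfies $\sigma\in\Sigma_f\cup V(P(t))$.

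**Lemma V.1:** $V$ is resilient iff no damage string is $V$-admissible. Moreover, a supervisor is uniformly fortified iff it is fortified for $G$.

*Proof:* See Appendix A. ∎

Regard $G\|S$ as a plant with state set $Q\times Q_s$ and initial configuration $y^{init}$. We allow its entries to take a value $\top$, larger than every integer, with $\top\pm n=\top$. For $K\in\mathbb N$, let $\rho_K$ replace every entry larger than $K$ by $\top$, and let $\rho_\infty$ be the identity. Let $H_K$ be $G\|S$ with $\rho_K$ applied initially and after each event. Define
$$V_K(w)=\Sigma_{uc}\cup\{\sigma\mid s\sigma\in L(H_K)\text{ for some }s\text{ with }P(s)=w\}.$$

For finite $K$, $H_K$ is a finite automaton. The subset construction then realizes $V_K$ by a supervisor $S_K$, whose state after $w$ is the set of configurations that $H_K$ can reach with observation $w$. It has at most $2^{|Q||Q_s|(K+2)^d}$ states.

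A *certificate* is a damage string $t$ together with, for each prefix $t'\sigma$ of $t$ with $\sigma\notin\Sigma_f$, a string $s\sigma\in L(G\|S)$ such that $P(s)=P(t')$.

**Proposition V.1:** Every $V_K$ is control equivalent, and every control equivalent map contains $V_\infty$. Hence a fortified control map exists iff $V_\infty$ is resilient, iff there is no certificate. A finite state plant is fortifiable iff it has no certificate.

*Proof:* See Appendix A. ∎

**Example V.1:** In Example III.1, for $j\le i$, we have $\tau\in V_\infty(a^ib^j)$ iff $i-j\ge2$. Thus, no supervisor realizes $V_\infty$. The supervisor $S_2$ counts tokens until their number first exceeds two, and enables $\tau$ from then on. It disables $\tau$ after the observation $a$, so it is uniformly fortified.

### B. Losing pairs

A *pair* $(c,X)$ consists of a configuration $c$ of $G$ and a finite set $X$ of configurations of $G\|S$, where entries in $X$ may be $\top$. Let $X\sigma=\{y\sigma\mid y\in X\text{ enables }\sigma\}$. Call $\sigma$ *available* at $(c,X)$ if it is enabled at $c$ and either $\sigma\in\Sigma_f$ or $X\sigma\ne\varnothing$. There are three kinds of *moves*:

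1. $(c,X)\to(c,\;X\cup\bigcup_{\sigma\in\Sigma_{uo}}X\sigma)$.
2. $(c,X)\to(c\sigma,X)$ for an available $\sigma\in\Sigma_{uo}$.
3. $(c,X)\to(c\sigma,X\sigma)$ for an available $\sigma\in\Sigma_o$.

A *$K$-move* is a move followed by applying $\rho_K$ to the second component. A pair with $c\in D$ is a *damage pair*. A pair is *losing* if ordinary moves lead from it to a damage pair.

**Lemma V.2:** For $K\in\mathbb N\cup\{\infty\}$, $V_K$ is non-resilient iff $K$-moves lead from $(c^{init},\{\rho_K(y^{init})\})$ to a damage pair.

*Proof:* See Appendix B. ∎

Write $(c,X)\preceq(c',X')$ if $c\le c'$ and each element of $X$ is below an element of $X'$. From now on, let $d\ge1$, take $\Lambda$ from Fact 1 with $r=|Q|+|Q||Q_s|$, and set $K^*=\Lambda W$.

**Proposition V.2:** The losing pairs are upward closed under $\preceq$. Every losing pair reaches a damage pair in fewer than $\Lambda$ moves, and lies above a losing pair whose entries are all at most $K^*$.

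*Proof:* See Appendix C. ∎

### C. One supervisor for all capacities

**Theorem V.1:** Let $D$ be upward closed and let $K\ge K^*$ be an integer. The following are equivalent.

1. $G_K$ is fortifiable.
2. $G$ has a fortified control map.
3. $S_K$ is fortified for $G$.
4. A uniformly fortified supervisor exists.
5. Every $G_C$ is fortifiable.

*Proof:* See Appendix D. ∎

The following procedure solves Problem 1 without computing $K^*$.

**Procedure 1:**

1. Input $G$, $S$ and the attack constraint. Let $K:=W$.
2. If $G_K$ has a certificate, output "no" and stop.
3. If $S_K$ is resilient for $G$, output $S_K$ and stop.
4. Let $K:=K+1$ and go to Step 2.

Step 2 is a reachability test in the product of $G_K$ with the observer of $G_K\|S$. Step 3 is a coverability test in the product of $G$ with $S_K$, after self-loops for $\Sigma_{c,a}\cap\Sigma_{uo}$ are added to $S_K$. Both outputs are correct by Lemma V.1 and Proposition V.1. By Theorem V.1, the procedure stops at some $K\le K^*$.

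## VI. Complexity of Uniform Fortification

### A. Programs executed by an attack

A *set machine* $\mathcal M$ is a finite directed graph with an initial and a final vertex, together with finitely many registers holding finite subsets of $\mathbb N^d$. One register $Z$ always holds $\{0\}$, and the others are initially empty. Each edge carries one of the operations
$$R:=\varnothing,\qquad R:=R\cup R',\qquad R:=(R+z)\cap\mathbb N^d\ \ (z\in\mathbb Z^d),\qquad \text{test }R.$$
The third operation is a *shift*. Tests do not change the registers, so every sequence of edges determines register contents. A test *succeeds* if its register is nonempty. A path is *valid* if all its tests succeed.

For each edge $\eta$, form a set $\Delta_\eta$ of triples. Start with $(R,0,R)$ for every register $R$, and make one change:

- for $R:=\varnothing$, delete $(R,0,R)$;
- for $R:=R\cup R'$, add $(R',0,R)$;
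- for a shift of $R$ by $z$, replace $(R,0,R)$ by $(R,z,R)$;
- for a test of $R$, add $(R,0,ok)$.

The plant $G(\mathcal M)$ has $d$ initially empty buffers. Its observable events are the edges of $\mathcal M$. We take $\Sigma_c=\{e,\tau\}$ and $\Sigma_{c,a}=\Sigma_{o,a}=\{e\}$. From a fresh initial state, the plant enters one of two disjoint parts.

- **Program part.** The event $e$ leads to the initial vertex of a copy of the graph. Each edge is labelled by itself, and each test edge is followed, through a fresh intermediate state, by $\tau$. This part ignores the buffers. Damage means being at the final vertex.
- **Data part.** An event $u$ leads to the state $Z$. There is a state for each register, and a state $ok$ whose only transition is a $\tau$ self-loop. For each $\eta$ and $(R,z,R')\in\Delta_\eta$, a fresh event leads from $R$ to a fresh state. From there, $\eta$ leads to $R'$ and adds $z$ to the buffers, provided they remain nonnegative.

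The supervisor $S$ has one state and disables only $e$. We always give $\mathcal M$ an edge from the initial to the final vertex that tests a permanently empty register. This makes $S$ non-resilient, as assumed in [1], and creates no valid path.

**Proposition VI.1:** For every sequence $w$ of edges, $\tau\in V_\infty(w)$ iff $w$ ends with a successful test. Hence $G(\mathcal M)$ has a certificate iff $\mathcal M$ has a valid path from the initial to the final vertex.

*Proof:* See Appendix E. ∎

A *guarded instruction* chooses vectors $x_1\in{\downarrow}R_1,\dots,x_a\in{\downarrow}R_a$ and $x'_1,\dots,x'_b\in\mathbb N^d$ that jointly satisfy a given Presburger formula. It then empties some specified registers and adds each $x'_j$ to a specified register.

**Lemma VI.1:** Every guarded instruction can be implemented by a subgraph whose valid paths have exactly the effects of that instruction, apart from changes to scratch registers.

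*Proof:* See Appendix E. ∎

A *scalar* is a register holding a singleton $\{(n,0,\dots,0)\}$, which we identify with $n$. Guarded instructions can assign to a scalar $N$ and can choose a number $n\le N$. They cannot insist that $n=N$, so our programs must tolerate losses.

### B. Computing and inverting $F_{\omega^d}$

Fix $k\ge1$ and let $B=F_{\omega^d}(k)$. An *exponent* is a vector $\beta\in\{0,\dots,k+1\}\times\mathbb N^{d-1}$, identified with the ordinal $\omega^{d-1}\beta[1]+\dots+\beta[d]$. Exponents are compared as ordinals, that is, lexicographically. Let $|\beta|$ be the largest of $\beta[2],\dots,\beta[d]$, or $0$ if $d=1$.

For $\beta\ne0$, obtain $\pi_n\beta$ by decreasing the last nonzero entry by one and setting all later entries to $n$. The definition of the fast-growing functions gives
$$F_\beta(n)=F_{\pi_n\beta}^{\,n+1}(n),\qquad B=F_{\beta^*}(k)\ \text{ for }\beta^*=(k+1,0,\dots,0).\tag{1}$$

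We store a stack of exponents in registers $T^0,\dots,T^{k+1}$. For a position $i\ge1$, define
$$T_i=\{\beta\mid(i,\beta[2],\dots,\beta[d])\in{\downarrow}T^{\beta[1]}\}.$$
The sets $T_1\supseteq T_2\supseteq\cdots$ are finite and eventually empty. We say that $\beta$ *fits at $m$* if $m=1$ or $T_{m-1}$ contains an exponent $\beta'\ge\beta$.

The update $rw(m,l,\beta,n)$ is meant to keep the positions below $m$, place $l$ copies of $\beta$ above them, and set a scalar $N$ to $n$. It uses a scalar $J$ and initially empty registers $U^0,\dots,U^{k+1}$:

1. The guarded instruction that chooses the parameters sets $J:=m-1$ and $N:=n$. If $l\ge1$, it also adds $(m+l-1,\beta[2],\dots,\beta[d])$ to $U^{\beta[1]}$.
2. Any number of times, choose $j$ and $x\in{\downarrow}T^j$ with $x[1]\le J$, and add $x$ to $U^j$.
3. Replace each $T^j$ by $U^j$, and empty $U^j$.

The update is *complete* if Step 2 copies every eligible vector. We use four rules, in which $m\ge1$, $n\ge0$ and $\beta\ne0$ are chosen nondeterministically.

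| Rule | Guard | Update |
|---|---|---|
| Pop | $0\in T_m$, $\;n\le N$ | $rw(m,0,0,n+1)$ |
| Unfold | $\beta\in T_m$, $\;\lvert\beta\rvert\le n\le N$ | $rw(m,n+1,\pi_n\beta,n)$ |
| Push | $0$ fits at $m$, $\;n+1\le N$ | $rw(m,1,0,n)$ |
| Fold | $\pi_n\beta\in T_{m+n}$, $\;\beta$ fits at $m$, $\;\lvert\beta\rvert\le n\le N$ | $rw(m,1,\beta,n)$ |

Once the first entries of the exponents involved are fixed, Lemma VI.1 applies to each rule. For fixed $d$, the resulting formulas come from a finite list independent of $k$. The following two programs therefore have size polynomial in $k$. Both are entered with all $T^j$ empty.

- **Up** adds $(1,0,\dots,0)$ to $T^{k+1}$ and sets $N:=k$. It applies Pop and Unfold any number of times, and then empties all $T^j$.
- **Down** applies Push and Fold any number of times, and then checks that $\beta^*\in T_1$ and $k\le N$.

**Proposition VI.2:** Every valid path through Up ends with $N\le B$, and some valid path ends with $N=B$. Down has a valid path iff it is entered with $N\ge B$.

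*Proof:* See Appendix F. ∎

### C. Complexity and size of the solutions

**Theorem VI.1:** For upward closed damage sets, Problem 1 is $\mathbf F_{\omega^d}$-complete for each fixed $d\ge1$, and $\mathbf F_{\omega^\omega}$-complete when $d$ is part of the input. Hardness holds for a non-resilient one-state supervisor $S$, with $|\Sigma_c|=2$ and $|\Sigma_{c,a}|=1$.

*Proof:* See Appendix G. ∎

**Theorem VI.2:** Fix $d\ge1$. For each $k\ge1$, there are two instances with $d$ buffers, upward closed damage sets and size polynomial in $k$, with the following properties.

1. In the first, a uniformly fortified supervisor exists, and every such supervisor has more than $F_{\omega^d}(k)$ states.
2. In the second, $G_C$ is fortifiable whenever $W\le C\le F_{\omega^d}(k)$, but some $G_C$ is not fortifiable.

*Proof:* See Appendix H. ∎

### D. The role of the assumptions

The event $\tau$ is controllable, unobservable and not attackable. The lower bounds need such an event.

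**Proposition VI.3:** For upward closed damage sets and $\Sigma_c\cap\Sigma_{uo}\subseteq\Sigma_{c,a}$, Problem 1 is EXPSPACE-complete when $d$ is part of the input.

*Proof:* All events outside $\Sigma_f$ are now observable. Hence a string is $V_\infty$-admissible iff it has the form $t_1t_2$ with $P(t_1)\in P(L(G\|S))$ and $t_2\in\Sigma_f^*$. Run $G$ and $G\|S$ on separate buffers, synchronized on $\Sigma_o$, and at any moment allow $G$ to continue alone on $\Sigma_f$. A certificate exists iff the first component can reach $D$. Fact 3 gives the upper bound.

For hardness, take a coverability instance and make each transition a distinct uncontrollable event. Precede it by an unobservable attackable event that $S$ disables. A certificate exists iff the target is coverable. ∎

Upward closure is needed as well.

**Theorem VI.3:** Let $d=1$, and let $D=\{(q,0)\}$ for a given state $q$.

1. It is undecidable whether every $G_C$ is fortifiable.
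2. Problem 1 is undecidable even on instances in which every $G_C$ is fortifiable. In particular, some of these instances have no uniformly fortified supervisor.

*Proof:* See Appendix I. ∎

## VII. Conclusions

For upward closed damage, fortification never needs unbounded memory: whenever all capacities can be fortified, an observer with saturating counters fortifies them together. The number of buffers determines the exact level of the problem in the fast-growing hierarchy. The results rely on the attack model of [1], in which the attacker reads the commands and is detected only by an observable event outside the current command. They also rely on the plant having no zero tests. We have not treated sensor attacks or other monitors. It would be useful to identify classes of nets for which a small saturation level always suffices.

## Appendix A: Proofs of Lemma V.1 and Proposition V.1

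Neither proof uses upward closure of $D$.

*Lemma V.1.* In a run without detection, every event outside the current command lies in $\Sigma_{c,a}\cap\Sigma_{uo}$. Thus, a covert attacker produces only admissible strings.

Conversely, consider the attacker that remembers the last command $\gamma$ and disables exactly $(\Sigma_{c,a}\cap\Sigma_o)-\gamma$. It lets the plant execute precisely the enabled events of $\gamma\cup\Sigma_f$. It is covert and permits every admissible string of $L(G)$. This proves the first claim.

The language $L(G)$ is the union of the languages $L(G_C)$, and the same holds for the sets of damage strings. A supervisor $S'$ is fortified for a plant iff $S$ and $S'$ accept the same strings of that plant and no damage string is $V_{S'}$-admissible. Both conditions concern individual strings. Hence they hold for $G$ iff they hold for every $G_C$. ∎

*Proposition V.1.* If $V$ is control equivalent and $s\sigma\in L(G\|S)$, then $\sigma\in V(P(s))$. Hence $V_\infty\subseteq V$.

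The map $\rho_K$ only increases entries and preserves the discrete state. Therefore $L(G\|S)\subseteq L(H_K)\subseteq L(S)$, which gives $V_\infty\subseteq V_K\subseteq V_S$. By the first inclusion, the closed-loop language of $V_K$ contains $L(G\|S)$. By the second, it is contained in $L(G\|S)$.

Admissibility is monotone in the control map, so a fortified map exists iff $V_\infty$ is resilient. A damage string is $V_\infty$-admissible iff it extends to a certificate. For a plant without buffers, $V_\infty=V_0$ is realized by a supervisor. ∎

## Appendix B: Proof of Lemma V.2

Consider a sequence of $K$-moves from the initial pair, and let $t$ consist of the events of its moves of kinds 2 and 3. By induction, the first component is $c^{init}t$, and each element of the second is reached in $H_K$ by a string with observation $P(t)$. Every available event therefore lies in $\Sigma_f\cup V_K(P(t))$. If a damage pair is reached, then $t$ is a $V_K$-admissible damage string.

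Conversely, let $t$ be such a string. For each prefix $t'\sigma$ with $\sigma\notin\Sigma_f$, choose $s\sigma\in L(H_K)$ with $P(s)=P(t')$. Let $n$ bound the lengths of the chosen strings. Follow $t$, inserting $n$ $K$-moves of kind 1 before each event. Just before the event following $t'$, the second component contains every configuration reached in $H_K$ by a string of length at most $n$ with observation $P(t')$. Thus, each event of $t$ is available, and a damage pair is reached. ∎

## Appendix C: Proof of Proposition V.2

If $p\preceq p'$, every move from $p$ can also be made from $p'$, and the results are again ordered. Since $D$ is upward closed, $p'$ reaches a damage pair in $i$ moves whenever $p$ does. This proves the first claim.

We need the following construction. Suppose that $y=(q,x)$ enables $\sigma$, and that $y'=(q',x')\le y\sigma$ has no entry $\top$. Using the vectors of the transition $(q,\sigma)$, define the *pullback* of $y'$ as
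$$\hat y=\big(q,\;pre+\max(x'-post,0)\big).$$
Then $\hat y\le y$, the event $\sigma$ is enabled at $\hat y$, and $\hat y\sigma\ge y'$. Each entry of $\hat y$ exceeds the corresponding entry of $y'$ by at most $W$.

Let $p=p_\ell\to\dots\to p_0$ be a shortest sequence of moves from $p$ to a damage pair. We construct pairs $b_i=(c_i,Y_i)\preceq p_i$ such that $b_i$ reaches a damage pair in $i$ moves, and such that $|Y_i|$ and all entries of $b_i$ are at most $(i+1)W$. Take $b_0=(c_0,\varnothing)$, with $c_0\in D_0$ below the first component of $p_0$. Given $b_i$, write $p_{i+1}=(c,X)$ and consider the move $p_{i+1}\to p_i$.

- **Kind 1.** Keep $c_i$ and the elements of $Y_i$ that lie below an element of $X$. Each remaining element lies below some $y\sigma$ with $y\in X$ and $\sigma\in\Sigma_{uo}$. Replace it by its pullback.
- **Kind 2.** Replace $c_i$ by its pullback and keep $Y_i$.
- **Kind 3.** Replace $c_i$ and every element of $Y_i$ by their pullbacks.

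For kinds 2 and 3 with $\sigma\notin\Sigma_f$, also choose $(q,x)\in X$ enabling $\sigma$, and add $(q,pre(q,\sigma))$ to the set. In every case, the resulting pair $b_{i+1}$ lies below $p_{i+1}$, satisfies the size bound, and has a move to a pair above $b_i$.

If $b_i\preceq b_j$ for some $i<j$, then $p_j$ reaches a damage pair in $i$ moves, contradicting the minimality of $\ell$. View each $b_i$ as an $r$-tuple of subsets of $\mathbb N^d$, with one subset for each discrete state of $G$ and of $G\|S$. Then $\preceq$ is the order of Fact 1, and $\|b_i\|\le(i+1)W\le2^iW$. Hence $\ell+1\le\Lambda$, and $b_\ell$ is the required losing pair. ∎

## Appendix D: Proof of Theorem V.1

Let $p^{init}=(c^{init},\{y^{init}\})$. By Proposition V.1 and Lemma V.2, statement 2 holds iff $p^{init}$ is not losing.

*1 ⇒ 2.* Suppose that $p^{init}$ is losing. By Proposition V.2, it reaches a damage pair in fewer than $\Lambda$ moves. After $j$ moves, every configuration in the pair has been reached by a string of length at most $j$. As in Appendix B, we obtain a certificate all of whose strings have length less than $\Lambda$. Along these strings, no entry exceeds $W+(\Lambda-1)W\le K$. This is therefore a certificate for $G_K$, which contradicts statement 1.

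*2 ⇒ 3.* A move from a non-losing pair gives a non-losing pair, by definition. We claim that applying $\rho_K$ does too. Suppose that $(c,\rho_K(X))$ is losing. By Proposition V.2, it lies above a losing pair $b$ with entries at most $K$. Since $\rho_K$ changes only entries larger than $K$, we also have $b\preceq(c,X)$. Hence $(c,X)$ is losing, which proves the claim.

Consequently, $K$-moves from $(c^{init},\{\rho_K(y^{init})\})$ reach only non-losing pairs. By Lemma V.2, $S_K$ is resilient. By Proposition V.1, it is control equivalent.

The implication 3 ⇒ 4 follows from Lemma V.1, and 4 ⇒ 5 ⇒ 1 is immediate. ∎

## Appendix E: Proofs of Proposition VI.1 and Lemma VI.1

*Proposition VI.1.* Strings of $L(G\|S)$ never enter the program part. By induction on $w$, using the definition of $\Delta_\eta$, a configuration $(R,x)$ is reached by such a string with observation $w$ iff $x$ belongs to register $R$ after the operations of $w$. Hence $ok$ is reached with observation $w$ iff $w$ ends with a successful test. It is the only state of the data part that enables $\tau$, which proves the first claim.

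A damage string consists of $e$ followed by a path to the final vertex, with $\tau$ inserted after each test. All its events other than $\tau$ lie in $\Sigma_f$. Thus, it is $V_\infty$-admissible iff the path is valid. ∎

*Lemma VI.1.* By Fact 4, we may branch on a linear component $z_0+\mathbb Nz_1+\dots+\mathbb Nz_l$ of the set defined by the formula. Set scratch registers $A_i:=R_i$ and $A'_j:=Z$. To *apply* a vector $z$, shift each $A_i$ by the negative of the block of $z$ corresponding to $x_i$, and each $A'_j$ by the block corresponding to $x'_j$.

Apply $z_0$ once and $z_1,\dots,z_l$ any number of times, and let $(x_1,\dots,x_a,x'_1,\dots,x'_b)$ be the total. All shifts of $A_i$ are nonpositive, so $A_i=(R_i-x_i)\cap\mathbb N^d$. This set is nonempty iff $x_i\in{\downarrow}R_i$. Also, $A'_j=\{x'_j\}$. It remains to test every $A_i$, empty the specified registers, and add each $A'_j$ to its target. ∎

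## Appendix F: Proof of Proposition VI.2

Firstly, we show that for exponents $\beta',\beta$,
$$\beta'\le\beta\ \text{ and }\ |\beta'|\le x\quad\Longrightarrow\quad F_{\beta'}(x)\le F_\beta(x).\tag{2}$$
Let $\beta'<\beta$, and consider the first entry in which they differ. If it precedes the last nonzero entry of $\beta$, then $\beta'<\pi_x\beta$. Otherwise it is that entry, and $\beta'\le\pi_x\beta$ because the later entries of $\beta'$ are at most $x$. Induction on $\beta$ and (1) give $F_{\beta'}(x)\le F_{\pi_x\beta}(x)\le F_\beta(x)$.

Secondly, we define a quantity that no rule increases. Let
$$f_i(x)=\max\big(\{x\}\cup\{F_\beta(x)\mid\beta\in T_i\}\big),\qquad\Phi=(f_1\circ f_2\circ\cdots)(N).$$
Each $f_i$ is monotone and satisfies $f_i(x)\ge x$, and all but finitely many are the identity. Consider an update $rw(m,l,\beta,n)$. Use primes for values after the update, and let $f=f_1\circ\dots\circ f_{m-1}$. We claim that if $l=0$, or if $\beta$ fits at $m$ and $|\beta|\le n$, then
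$$\Phi'\le f\big(F_\beta^{\,l}(n)\big).\tag{3}$$

The copied vectors contribute only old elements, at positions below $m$. This proves (3) for $l=0$. For $l\ge1$, the inserted vector contributes, at positions up to $m+l-1$, only exponents that are componentwise below $\beta$. Let $x\ge n$. By (2), the functions of these exponents are at most $F_\beta(x)$ at $x$. Since $\beta$ fits at $m$, (2) also gives $F_\beta(x)\le f_i(x)$ for all $i<m$. Therefore
$$f'_i(x)\le f_i(x)\ \ (i<m),\qquad f'_i(x)\le F_\beta(x)\ \ (m\le i<m+l),$$
and all later $f'_i$ are the identity. Every argument arising in $\Phi'$ is at least $n$, so (3) follows.

The hypothesis of (3) holds for all four rules. For Unfold, this is because $|\pi_n\beta|\le n$, and $\pi_n\beta<\beta\in T_m\subseteq T_{m-1}$ when $m>1$. Using (1), we obtain:

- Pop: $\Phi'\le f(n+1)\le f(f_m(n))\le\Phi$.
- Unfold: $\Phi'\le f(F_\beta(n))\le f(f_m(n))\le\Phi$.
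- Push: $\Phi'\le f(n+1)\le f(N)\le\Phi$.
- Fold: $\Phi'\le f(F_{\pi_n\beta}^{\,n+1}(n))\le f((f_m\circ\dots\circ f_{m+n})(n))\le\Phi$.

After its initialization, Up has $\Phi=B$. Since $N\le\Phi$ always holds, it ends with $N\le B$. Down starts with $\Phi=N$, and its final check implies $\Phi\ge F_{\beta^*}(k)=B$. Thus, it must be entered with $N\ge B$.

Finally, we construct paths attaining these bounds. Starting from $(\beta^*;k)$, rewrite a stack $(\beta_1,\dots,\beta_m;n)$ as follows. If $\beta_m=0$, delete it and increase $n$ by one. Otherwise, replace it by $n+1$ copies of $\pi_n\beta_m$. These steps preserve the conditions $\beta_1\ge\dots\ge\beta_m$ and $|\beta_i|\le n$. By (1), they also preserve $(F_{\beta_1}\circ\dots\circ F_{\beta_m})(n)=B$. The ordinal $\omega^{\beta_1}+\dots+\omega^{\beta_m}$ decreases, so the process ends with the empty stack and $n=B$.

Say that the registers *represent* a stack if $\beta_i\in T_i$ for all $i\le m$ and $n\le N$. With complete updates, Pop and Unfold follow the sequence of stacks above and preserve representation, ending with $N=B$. Push and Fold follow it backwards, starting from any $N\ge B$. Their guards hold because every stack is nonincreasing and satisfies $|\beta_i|\le n$. The backward path ends by representing $(\beta^*;k)$, so the final check succeeds. ∎

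## Appendix G: Proof of Theorem VI.1

*Upper bounds.* By Fact 3, Procedure 1 takes time elementary in $K^*$ and the input size. Let $x=4(d+r)W$. The coefficients of $\omega^{d-1}r$ are at most $x$, so monotonicity in the index [14, Section 3.2] gives $\Lambda\le F_{g,\alpha}(x)$ for both $\alpha=\omega^d$ and $\alpha=\omega^\omega$. Fact 2 applies.

*Lower bounds.* Let $M$ be a Minsky machine as in Fact 2, and let $k=|M|$. For $\alpha=\omega^\omega$, take $d=k+1$. In both cases, $B=F_\alpha(k)$. The set machine runs Up, sets a scalar $N_i:=0$ for each counter, and simulates $M$ as follows.

- An increment chooses $n+1\le N$ and $j\le N_i$, and sets $N:=n$ and $N_i:=j+1$.
- A decrement chooses $n\le N$ and $j+1\le N_i$, and sets $N:=n+1$ and $N_i:=j$.
- The zero branch of a test sets $N_i:=0$.

At the halting state, it performs any number of further decrements, runs Down, and enters the final vertex.

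If $M$ halts, take the path through Up with $N=B$, simulate $M$ exactly, and decrement all counters to zero. Then $N=B$, and Down has a valid path.

Conversely, consider a valid path to the final vertex. The sum $N+\sum_iN_i$ never increases during the simulation. By Proposition VI.2, it starts at most at $B$ and ends at least at $B$, so it is constant. Therefore every choice of $n$ and $j$ was maximal, and every zero branch was taken with $N_i=0$. The simulation is exact, and $M$ halts.

By Propositions V.1 and VI.1 and Theorem V.1, a uniformly fortified supervisor exists iff $M$ does not halt. The classes $\mathbf F_\alpha$ are closed under complement, which completes the proof. ∎

## Appendix H: Proof of Theorem VI.2

Let $z=(1,0,\dots,0)$. The first machine runs Up and sets $N':=0$. It then repeats, any number of times, the three-edge loop
$$\theta:\qquad\text{shift }N\text{ by }-z;\quad\text{test }N;\quad\text{shift }N'\text{ by }z.$$
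Finally, it chooses $n+1\le N'$, sets $N:=n$, runs Down, and enters the final vertex.

A valid path makes at most $B$ iterations and so enters Down with $N<B$. Hence there is no certificate, and Theorem V.1 provides a uniformly fortified supervisor.

Suppose that such a supervisor $S'$ has at most $B$ states. It is fortified for $G$, so $V_\infty\subseteq V_{S'}$. All edges are uncontrollable, so $S'$ is defined on every sequence of edges. Let $w$ be a valid path to the loop with $N=B$. Since $w\theta^B$ is valid, $S'$ enables $\tau$ after each of its tests.

Two of the states of $S'$ after $w,w\theta,\dots,w\theta^B$ coincide. Thus, the state after $w\theta^B$ equals the state after $w\theta^i$ for some $i<B$. It follows that $S'$ also enables $\tau$ at the unsuccessful test of iteration $B+1$. After that iteration, $N'=B+1$. The path can now set $N:=B$ and pass through Down with all remaining tests successful. By Proposition VI.1, which covers all sequences of edges, $S'$ enables $\tau$ at these tests. We obtain a $V_{S'}$-admissible damage string, a contradiction.

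For the second machine, replace Up by an instruction assigning an arbitrary value to $N$. Choosing $B+1$ gives a valid path to the final vertex. Hence there is a certificate, and it lies within some $G_C$.

Every valid path to the final vertex makes at least $B+1$ iterations, so it enters the loop with $N=n\ge B+1$. In any certificate, the legitimate string witnessing the first test of the loop must visit the configuration $(N,(n,0,\dots,0))$. A certificate for $G_C$ is also one for $G$. Therefore $G_C$ has no certificate when $C\le B$. ∎

## Appendix I: Proof of Theorem VI.3

We use $G(\mathcal M)$ with $d=1$, but now let an edge of the program part also add or remove a buffer token. Damage means being at the final vertex with an empty buffer. The data part is unchanged, so the description of $V_\infty$ in Proposition VI.1 remains true. Certificates are finite, so every $G_C$ is fortifiable iff $G$ has no certificate.

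*Statement 1.* Take an arbitrary Minsky machine, and start with $N$ and all $N_i$ equal to zero. A first loop shifts $N$ by $+1$ and adds a buffer token. Then the machine is simulated as in Appendix G, including the final decrements. A second loop shifts $N$ by $-1$, tests $N$, and removes a buffer token. Its exit leads to the final vertex.

Damage requires both loops to run the same number $m$ of times. On a valid path, the simulation then starts with $N=m$ and ends with $N\ge m$, so it is exact. Conversely, a halting run can be simulated for large $m$. Thus, a certificate exists iff the machine halts.

*Statement 2.* Take a counter machine with resets, and start with a register $R$ and all $N_i$ equal to $\{0\}$. The set machine has four phases.

1. Repeatedly shift $R$ by $+1$ and add a buffer token.
2. Simulate the counter machine for any number of steps. An increment is a shift, a decrement is a shift followed by a test, and a reset is $N_i:=Z$. Valid paths simulate the machine exactly.
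3. Choose $i$. Repeatedly shift $R$ and $N_i$ by $-1$ and remove a buffer token.
4. Test $N_i$, shift $R$ by $-1$, test $R$, and enter the final vertex.

Damage requires Phases 1 and 3 to make the same number $m$ of iterations, and then the last test fails. Hence there is no certificate, and every $G_C$ is fortifiable.

Suppose that the counter machine is bounded by $K\ge1$, and consider a $V_K$-admissible damage string. By induction along it, $H_K$ tracks every $N_i$ exactly. Indeed, while tracking is exact, admissibility forces the tests of Phase 2 to succeed, so the simulation is exact and no $N_i$ exceeds $K$. The first test of Phase 4 then gives $m\le K$. Thus, $H_K$ also tracks $R$ exactly, and $V_K$ disables $\tau$ at the last test, a contradiction. Hence $S_K$ is uniformly fortified.

Suppose instead that the counter machine is unbounded, and let $S'$ be a control equivalent supervisor for $G$. For some $m$ and $j\ge1$, it is in the same state after $m$ and after $m+j$ iterations of Phase 1. Choose a run of the counter machine reaching $N_i\ge m$ for some $i$. The path with $m+j$ iterations of Phase 1, this run, and $m$ iterations of Phase 3 is valid. Therefore $S'$ enables $\tau$ at all its tests. Deleting the last $j$ iterations of Phase 1 leaves all later commands unchanged and gives a damage string. Hence $S'$ is not resilient.

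By Lemma V.1, a uniformly fortified supervisor exists iff the counter machine is bounded. This is undecidable by Fact 5. ∎
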